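\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pfstep}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Square-Root Law for Localized Conformal Prediction\\ with Memory and without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online localized conformal prediction (OLCP) calibrates finite prediction sets on a rolling window of past scores. Its existing guarantee is not local, and it assumes that certain boundary corrections are negligible. We prove local and long-run guarantees for every stream whose covariates and scores are functions of the last $p+1$ states of a hidden stationary reversible Markov chain. The chain need not mix, and the predictor may use lags or be refitted on a sliding window. At level $\beta$ and window length $R$, the worst-case miscoverage on a region of probability $\rho$ is, up to universal constants,
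\[
\min\Bigl\{1,\sqrt{\beta\Gamma+(p+1)/(R\rho)}\Bigr\},
\]
where $\Gamma\ge1$ measures how far the localizer spreads beyond the region. We also prove a concentration inequality for reversible chains that involves no spectral gap. Together, these results give conditions on the tuning parameters under which, with high probability, OLCP never reaches its lower boundary. They also give nominal local coverage with finite sets under arbitrary bandwidth selection. Order $(p+1)/\alpha^2$ observations are necessary and sufficient for any method to attain coverage $1-\alpha$ with bounded sets on this class.
\end{abstract}

\section{Introduction}

A prediction set for a time series should cover the response often enough, do so in every part of the covariate space, and remain finite. For a stream $\{(X_t,Y_t)\}$ and a region $B\subseteq\mathcal X$, we would therefore like finite sets $C_t(X_t)$ with
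\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\one\{X_t\in B\}\bigl(\one\{Y_t\notin C_t(X_t)\}-\alpha\bigr)\approx0 .
\end{equation}

Conformal prediction \cite{vovk} and its localized versions \cite{guan,hore} rely on exchangeability. Adaptive conformal inference (ACI) \cite{aci} attains long-run coverage on every stream, but it may output the whole response space. Lai and Raskutti \cite{olcp} combine the two ideas in OLCP and keep the sets finite by projecting the adaptive level onto $[0,1]$. They prove long-run coverage \emph{provided that} the projection corrections are negligible, and they leave local coverage for future work.

Both questions lead to the same problem: how often can a new score exceed a localized quantile of its own recent past? Bounds based on mixing answer this when the window is longer than the dependence in the data. Online calibration is mostly needed in the opposite case, when the environment drifts over periods much longer than the window. Without mixing, Chikina, Frieze and Pegden \cite{cfp} proved a square-root bound for unweighted ranks of a function of the \emph{current state} of a reversible Markov chain. A forecasting score is rarely of this form. Already $|Y_t-\hat f(Y_{t-1})|$ depends on a directed transition, and the symmetry behind their bound is lost.

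We show that a square-root law holds for arbitrary scores with finite memory, and that it holds locally. The main contributions are:
\begin{itemize}
\item We determine, up to universal constants, the worst-case local miscoverage of the localized rolling quantile as a function of the level, window, memory, region and localizer (Theorems~\ref{thm:main} and~\ref{thm:lower}). No mixing, smoothness, tail or algorithmic stability condition is used.
\item We prove that a bound on the mean of a window statistic that holds for all reversible chains also holds along a single path, with a Chernoff tail (Theorem~\ref{thm:conc}).
\item We verify the lower-boundary hypothesis of \cite{olcp} uniformly over this class (Theorem~\ref{thm:olcp}). We also obtain \eqref{eq:goal} on the cells of a partition, with finite sets and arbitrary data-dependent localization (Theorem~\ref{thm:lazy}).
\item We show that the sample size needed by any method with bounded sets has order $(p+1)/\alpha^2$ (Theorem~\ref{thm:lower}).
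\end{itemize}

\section{Problem setup and related work}

At time $t$ we see $X_t$, output a set, and then see $Y_t$. The score is $S_t=s_t(X_t,Y_t)\in\mathbb R$, where $s_t$ may depend on recent observations. The calibration window is $\mathcal I_t=\{t-R,\dots,t-1\}$, and $R$ scores are available before time $1$.

\paragraph{Localized rolling quantiles.}
Given a localizer $H:\mathcal X^2\to[0,\infty)$, let $D_t$ be the distribution that puts weight proportional to $H(X_t,X_i)$ on $S_i$, $i\in\mathcal I_t$. Uniform weights are used if all these values vanish. For $\beta\in[0,1]$, set
\[
C_t(\beta)=\{y:s_t(X_t,y)\le Q(1-\beta;D_t)\},
\]
where $Q$ is the lower quantile and $Q(0;D_t)=-\infty$. When the weights do not all vanish,
\begin{equation}\label{eq:miss}
Y_t\notin C_t(\beta)\iff\sum_{i\in\mathcal I_t}H(X_t,X_i)\one\{S_i\ge S_t\}\le\beta\sum_{i\in\mathcal I_t}H(X_t,X_i).
\end{equation}
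These sets are \emph{finite} in the sense that the threshold never exceeds the largest score in the window. The choice $H\equiv1$ gives the ordinary rolling quantile.

\paragraph{Online localized conformal prediction (OLCP).}
The method of \cite{olcp} outputs $C_t(\alpha_t)$, observes $\err_t=\one\{Y_t\notin C_t(\alpha_t)\}$, and sets
\[
z_t=\alpha_t+\gamma(\alpha-\err_t),\qquad\alpha_{t+1}=\Pi_{[0,1]}(z_t).
\]
With $L_t=(-z_t)_+$, summing the recursion gives \cite[Proposition 3.1]{olcp}
\begin{equation}\label{eq:boundary}
\frac1T\sum_{t=1}^T\err_t\le\alpha+\frac{\alpha_1}{\gamma T}+\frac1{\gamma T}\sum_{t=1}^TL_t .
\end{equation}
Similar boundary terms appear in \cite{opoku}. Methods that update the threshold directly avoid them, at the price of bounds or growth conditions on the scores \cite{pid,portfolio}.

\paragraph{Conformal prediction under dependence.}
Split conformal prediction has been analyzed under mixing in \cite{oliveira,zheng}. Barber and Pananjady \cite{bp} give bounds that are sharp over $\beta$-mixing processes and that allow predictors with memory. Recent work treats functional dependence and long memory \cite{zhai}, local stationarity with weak dependence \cite{halk}, and sequentially trained models under exchangeability \cite{clb}. These results give nearly nominal coverage, or a comparable guarantee, when a measure of dependence or non-exchangeability is small. Our bounds contain no such measure for the underlying chain.

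\paragraph{Outlier tests without mixing.}
The closest result is \cite{cfp}; see also \cite{besag,cfmp}. If $S_t$ is a function of the current state of a stationary reversible chain, then
\begin{equation}\label{eq:cfp}
\PP\bigl(\#\{i\in\mathcal I_t:S_i\ge S_t\}\le k\bigr)\le\sqrt{\frac{2k+1}{R+1}},
\end{equation}
and a random walk shows that the square root is needed. In our notation this is the case $p=0$, $H\equiv1$, $B=\mathcal X$. Lemma~\ref{lem:A} below is their argument with a random $k$, and it handles $p=0$. The main work of this paper is the case $p\ge1$.

\paragraph{Other related work.}
Our proof uses tangent sequences from decoupling theory \cite{hitczenko,dlpg}. Standard concentration inequalities for Markov chains are centered at the stationary mean and depend on a spectral gap or mixing time \cite{leon,paulin}. Theorem~\ref{thm:conc} is centered at the worst-case mean over reversible chains instead. Its proof combines an entropy argument in the style of \cite{csiszar} with the information projection onto reversible kernels studied in \cite{ww}.

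\section{Methods and guarantees}

\subsection{Localized quantiles under reversible drift}

\paragraph{Assumption A (reversible drift with memory $p$).}
There are a stationary reversible Markov chain $(W_t)_{t\in\mathbb Z}$ on a standard Borel space and a measurable map $\varphi$ such that
\[
(X_t,S_t)=\varphi(W_{t-p},\dots,W_t)\qquad\text{for all }t.
\]

The chain is unobserved and unknown, and it need not be irreducible. Appending independent noise to the state preserves reversibility. The assumption therefore includes the following cases.
\begin{itemize}
\item With a pretrained memoryless score, $p=0$ covers infinite exchangeable sequences, stationary Gaussian AR(1) processes, stochastic volatility driven by such a process, and two-regime Markov switching.
\item The data may be any function of the last few values of a reversibly drifting parameter and of i.i.d.\ innovations. The observed stream then need not be Markov or reversible.
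\item If the data have memory $p_1$, and the predictor is computed from the previous $p_2$ observations by any fixed algorithm, then $p=p_1+p_2$. This includes lagged covariates and refitting at every step.
\end{itemize}

\paragraph{Regions.}
Consider a measurable $B\subseteq\mathcal X$ with $\inf_{B\times B}H>0$. Define
\[
G_B(x)=\frac{\sup_{x'\in B}H(x',x)}{\inf_{x',x''\in B}H(x',x'')},\qquad
\rho_B=\PP(X_t\in B),\qquad
\Gamma_B=\frac{\EE\,G_B(X_t)}{\rho_B}.
\]
We take $G_B$ to be measurable; any measurable upper bound may replace it. The local sample size is $R\rho_B$. We have $\Gamma_B=1$ for $H\equiv1$ and $B=\mathcal X$, and also for a cell of a partition localizer. For the kernel $e^{-d(x,x')/h}$ used in \cite{olcp} and a region of diameter at most $h$, we have $G_B(x)\le e^{1-d(x,B)/h}$.

\paragraph{Guarantee.}
The proof of our main result is in Appendix~\ref{app:main}.

\begin{theorem}[Local square-root law]\label{thm:main}
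There is a universal constant $c_0$ such that, under Assumption~A, for all $R\ge1$, $\beta\in[0,1]$ and regions $B$ with $\rho_B>0$,
\[
\PP\bigl(Y_t\notin C_t(\beta)\mid X_t\in B\bigr)\le c_0\sqrt{\beta\,\Gamma_B+\frac{p+1}{R\rho_B}} .
\]
If $p=0$, the right-hand side can be replaced by $\sqrt{4\beta\Gamma_B+1/((R+1)\rho_B)}$.
\end{theorem}

Memory divides the local sample size by $p+1$, but it does not multiply the level $\beta$. Theorem~\ref{thm:lower} gives a matching lower bound. Our proof yields $c_0=6\cdot10^4$, so for $p\ge1$ the theorem identifies the rate but not a numerically useful constant.

\paragraph{Remark on the proof.}
After blocking, each score labels a directed transition of a reversible chain. At each state we draw an independent copy of the label of the next transition. The copies form a reversible process, so the argument of \cite{cfp} applies to them. The difficulty is that the copies may exceed a threshold many times while the true scores do not. This event is exponentially unlikely, but the miscoverage probability that we are bounding may be smaller still. We therefore discard copies drawn at states from which staying below the threshold is unusually easy. An induction on the window length shows that few copies are discarded, and for the remaining ones the error is a fixed fraction of the probability being bounded.

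\subsection{Long-run coverage with finite sets}

An online algorithm sees a single path. Without mixing, averages along that path need not be close to their expectations. They do, however, obey every upper bound that holds for all reversible chains. Let $\mathcal P$ be the set of stationary reversible Markov laws on a standard Borel space $\mathcal W$.

\begin{theorem}[Concentration without a spectral gap]\label{thm:conc}
Let $n\ge1$, let $F:\mathcal W^{n+1}\to\mathbb R$ be bounded and measurable, and write $F_t=F(W_{t-n},\dots,W_t)$. For every $P\in\mathcal P$ and $T\ge1$,
\[
\EE_P\exp\Bigl(\frac1n\sum_{t=1}^TF_t\Bigr)\le e^2\Bigl(\sup_{P'\in\mathcal P}\EE_{P'}e^{F_0}\Bigr)^{T/n}.
\]
In particular, suppose that $0\le F\le1$ and $\EE_{P'}F_0\le\mu$ for all $P'\in\mathcal P$. Then for $q\in(\mu,1]$,
\[
P\Bigl(\frac1T\sum_{t=1}^TF_t\ge q\Bigr)\le e^2\exp\Bigl(-\frac Tn\,\mathrm{kl}(q\,\|\,\mu)\Bigr),
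\]
where $\mathrm{kl}$ is the binary relative entropy.
\end{theorem}

Apart from the factor $e^2$, this is the Chernoff bound for $T/n$ independent windows. The proof is in Appendix~\ref{app:conc}.

\paragraph{The boundary terms of OLCP.}
Suppose that $\mathcal X$ has a partition into regions $B_1,\dots,B_N$ with
\begin{equation}\label{eq:cover}
\sum_{k=1}^NG_{B_k}(x)\le\Gamma\qquad\text{for all }x.
\end{equation}
This condition concerns only the localizer. It holds with $N=\Gamma=1$ for $H\equiv1$. For the exponential kernel on a bounded subset of $\mathbb R^d$, cubes of diameter $h$ give a value of $\Gamma$ that depends only on $d$.

\begin{theorem}[OLCP stays away from its lower boundary]\label{thm:olcp}
Suppose that Assumption~A and \eqref{eq:cover} hold, and fix $\alpha,\delta\in(0,1)$. Let $\beta_0=\alpha^2/(8c_0^2\Gamma)$, and run OLCP with
\[
\alpha_1\ge\beta_0,\qquad R\ge\frac{8c_0^2N(p+1)}{\alpha^2},\qquad
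\gamma\le\frac{\beta_0/2}{1+(R+p)\ln(e^2T^2/\delta)} .
\]
With probability at least $1-\delta$, we have $\alpha_t\ge\beta_0/2$ and $L_t=0$ for all $t\le T$, and hence
\[
\frac1T\sum_{t=1}^T\err_t\le\alpha+\frac{\alpha_1}{\gamma T}.
\]
\end{theorem}

The step size $\gamma=1/(2\sqrt T)$ of \cite{olcp} satisfies the last condition once $T$ exceeds a threshold that does not depend on the chain. The theorem also limits set size, since every output is contained in $C_t(\beta_0/2)$.

\paragraph{Nominal local coverage with arbitrary localization.}
Condition \eqref{eq:cover} and the restriction on $\gamma$ disappear if the level is projected only when it is used. This is the usual lazy form of projected gradient descent. Algorithm~\ref{alg:lazy} keeps one such level for each cell of a fixed measurable partition. Its weights may come from any bandwidth selector or learned metric.

\begin{algorithm}[h]
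\caption{Cellwise OLCP with lazy projection}\label{alg:lazy}
\begin{algorithmic}[1]
\Require target $\alpha$, step size $\gamma$, window $R$, partition $\mathcal B$ of $\mathcal X$
\State Set $a_B=\alpha$ for every $B\in\mathcal B$
\For{$t=1,\dots,T$}
\State Let $B$ be the cell containing $X_t$
\State Form $D_t$ from strictly positive weights on $\mathcal I_t$, chosen by any rule
\State Output $C_t(\Pi_{[0,1]}(a_B))$ and observe its miscoverage indicator $\err_t$
\State Update $a_B\gets a_B+\gamma(\alpha-\err_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local coverage with finite sets]\label{thm:lazy}
Suppose that Assumption~A holds. Fix $\alpha,\delta\in(0,1)$ and $\gamma>0$, and let $\Delta=(R+p)\ln(e^2T/\delta)$.
\begin{enumerate}
\item[(a)] For each $B\in\mathcal B$, with probability at least $1-\delta$, Algorithm~\ref{alg:lazy} satisfies
\[
\Bigl|\sum_{t=1}^T\one\{X_t\in B\}(\err_t-\alpha)\Bigr|\le\frac1\gamma+1+\Delta+\frac{2c_0^2(p+1)T}{\alpha R}.
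\]
\item[(b)] Let $\mu_R=(R+1)^{-1/2}$ if $p=0$, and $\mu_R=c_0\sqrt{(p+1)/R}$ otherwise. If $\mathcal B=\{\mathcal X\}$ and $\mu_R<\alpha$, then with probability at least $1-\delta$,
\[
\Bigl|\sum_{t=1}^T(\err_t-\alpha)\Bigr|\le\frac1\gamma+1+\frac{\Delta}{\ln(\alpha/\mu_R)} .
\]
\end{enumerate}
\end{theorem}

For $p<T$, the choices $R\asymp\sqrt{(p+1)T}$ and $\gamma\asymp T^{-1/2}$ in (a) give \eqref{eq:goal} with error $\widetilde O(\sqrt{(p+1)/T})$ at fixed $\alpha$. For $p=0$ and $\alpha=0.1$, part (b) applies to every window $R\ge100$. Theorems~\ref{thm:olcp} and~\ref{thm:lazy} are proved in Appendix~\ref{app:online}.

\paragraph{Remark on misspecification.}
Suppose that the true law $Q$ of $(W_{1-R-p},\dots,W_T)$ satisfies only $\KL(Q\|P)\le D$ for some $P\in\mathcal P$. Data processing gives $Q(E)\le(D+\ln2)/\ln(1/P(E))$ for every event $E$. Both theorems therefore hold under $Q$ with $\ln(1/\delta)$ replaced by $(D+1)/\delta$. For example, if the chain starts from a law $\nu$ other than its stationary law $\pi$, we may take $D=\KL(\nu\|\pi)$.

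\section{Worst-case examples}

The next result shows that Theorem~\ref{thm:main} has the right dependence on every parameter. It also shows that no other method needs a window of smaller order. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix $p\ge0$ and $R\ge1$.
\begin{enumerate}
\item[(a)] For all $\beta\in[0,1]$, $\rho\in(0,1]$ and $\Gamma\in[1,1/\rho]$, there are a localizer, a stream satisfying Assumption~A, and a region with $\rho_B=\rho$ and $\Gamma_B=\Gamma$, such that
\[
\PP\bigl(Y_t\notin C_t(\beta)\mid X_t\in B\bigr)\ge\frac1{23}\min\Bigl\{1,\sqrt{\beta\Gamma+\frac{p+1}{R\rho}}\Bigr\}.
\]
\item[(b)] Consider any possibly randomized rule that maps $Y_1,\dots,Y_R\in\mathbb R$ to a set $C\subset\mathbb R$ that is almost surely bounded above. There is a stream satisfying Assumption~A, with constant $X_t$ and $S_t=Y_t$, such that
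\[
\PP(Y_{R+1}\notin C)\ge\frac1{12}\min\Bigl\{1,\sqrt{\frac{p+1}R}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\paragraph{Sample size.}
Theorem~\ref{thm:main}, applied to $Y_t$ and $-Y_t$, shows that $[\min_iY_i,\max_iY_i]$ misses with probability at most $2c_0\sqrt{(p+1)/R}$. Hence, for $\alpha<1/12$, the smallest sample size that permits bounded sets with coverage $1-\alpha$ is $\Theta((p+1)/\alpha^2)$. When the $W_t$ are i.i.d., order $(p+1)/\alpha$ suffices \cite{bp}.

\paragraph{Role of the assumption.}
The proof of (b) shows that, after a monotone relabeling of the responses, a rule with bounded sets misses nearly every strict record. A deterministic cycle $1,2,\dots,L,1,\dots$ with uniform phase is stationary and Markov, and its record probability tends to $1$ as $L\to\infty$. A triangular wave with uniform phase is reversible in law, and its record probability tends to $1/2$ as the period grows. Thus neither the Markov property nor reversibility suffices alone.

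\section{Conclusion and future work}

Under reversible drift, localized rolling quantiles obey a square-root law for every predictor with finite memory, however slowly the environment mixes. Online feedback then restores the nominal level without infinite sets. Several limitations remain. Assumption~A excludes persistent trends and deterministic seasonality on scales much longer than $p$, and it does not cover predictors trained on the entire past. The constant for $p\ge1$ is large, and we report no experiments. Finding the best constant, and deciding whether it exceeds the memoryless one when $R/p\to\infty$, are natural next questions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation.}
Let $(V_j)_{j\ge0}$ be a stationary reversible Markov chain. In the application, $j$ runs backward in time. Given $V$, draw independent \emph{marks} $\xi_j\sim\Lambda(V_j,V_{j+1};\cdot)$ from a fixed kernel $\Lambda$, which need not be symmetric. We include $(V_j,V_{j+1})$ in $\xi_j$. We use three kinds of derived variables.
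\begin{itemize}
\item \emph{Edge labels} are variables $\sigma_j=\sigma(\xi_j)\in[-\infty,\infty)$.
\item \emph{State labels} are variables $U_j\in[-\infty,\infty)$ drawn independently, given all the marks, from a fixed kernel evaluated at $V_j$. They are \emph{copies} of $\sigma$ if this kernel is the conditional law of $\sigma_j$ given $V_j$.
\item A \emph{budget} is a sequence $K_j=K(\xi_j,\xi_{j+1},\dots)\in\{0,1,2,\dots\}$. We write $\kappa_n(K)=\EE\max_{0\le j\le n}K_j$.
\end{itemize}
Let $\mathcal F_j$ be generated by $(\xi_i,U_i)_{i\le j}$. If the $U_j$ are copies of $\sigma$, then for $j\ge1$,
\begin{equation}\label{eq:tangent}
\sigma_j\text{ and }U_j\text{ are independent and identically distributed given }\mathcal F_{j-1}.
\end{equation}
We also use the following fact. If $f\ge0$, $\PP(f>0)\le\rho$, and $\PP(f>x)\le b/x^2$ for all $x>0$, then
\begin{equation}\label{eq:weak}
\EE f\le\int_0^\infty\min\{\rho,b/x^2\}\,dx=2\sqrt{\rho b}.
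\end{equation}

The three lemmas below compare a state label with state labels, a state label with edge labels, and an edge label with edge labels.

\begin{lemma}[After \cite{cfp,cfmp}]\label{lem:A}
For any state labels, any budget and any $n\ge1$, with $m=\PP(U_0>-\infty)$,
\[
\PP\bigl(U_0>-\infty,\ \#\{1\le j\le n:U_j\ge U_0\}\le K_0\bigr)^2\le m\,\frac{1+2\kappa_n(K)}{n+1}.
\]
\end{lemma}

\begin{proof}
Extend all sequences to $j\in\mathbb Z$. Given $V$, draw further independent marks $\xi'_j\sim\Lambda(V_j,V_{j-1};\cdot)$, and put $K'_j=K(\xi'_j,\xi'_{j-1},\dots)$. Define
\begin{align*}
A_i^+&=\{U_i>-\infty,\ \#\{1\le j\le n:U_{i+j}\ge U_i\}\le K_i\},\\
A_i^-&=\{U_i>-\infty,\ \#\{1\le j\le n:U_{i-j}\ge U_i\}\le K'_i\}.
\end{align*}
Given $(V_0,U_0)$, the events $A_0^\pm$ are independent by the Markov property and equally likely by reversibility. Cauchy--Schwarz gives $\PP(A_0^+)^2\le m\,\PP(A_0^+\cap A_0^-)$.

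Among the indices $i\in\{0,\dots,n\}$ at which $A_i^+\cap A_i^-$ occurs, if there are any, choose one, $i^*$, with the smallest label. All the others are within distance $n$ and have labels at least $U_{i^*}$. So there are at most $1+K_{i^*}+K'_{i^*}$ such indices. Taking expectations gives $(n+1)\PP(A_0^+\cap A_0^-)\le1+2\kappa_n(K)$.
\end{proof}

\begin{lemma}\label{lem:B}
Let the $U_j$ be copies of $\sigma$, and let $\rho=\PP(\sigma_0>-\infty)$. For any budget and any $n\ge1$,
\[
\PP\bigl(U_0>-\infty,\ \#\{0\le j<n:\sigma_j\ge U_0\}\le K_0\bigr)\le40\sqrt{\frac{\rho\,(1+\kappa_n(K))}n}.
\]
\end{lemma}

\begin{proof}
For real $a$, define
\[
f_{n,K}(v,a)=\PP\bigl(\#\{0\le j<n:\sigma_j\ge a\}\le K_0\mid V_0=v\bigr),
\]
and set $f_{n,K}(v,-\infty)=0$. This function is nondecreasing in $a$. We write $f_{n,\ell}$ when $K$ is the constant $\ell$. By \eqref{eq:weak}, it suffices to show that, for all budgets and all $x>0$,
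\begin{equation}\label{eq:ind}
\PP\bigl(f_{n,K}(V_0,U_0)>x\bigr)\le\frac{400\,(1+\kappa_n(K))}{nx^2}.
\end{equation}
We use induction on $n$. The case $n=1$ is trivial because $f_{1,K}\le1$. Let $n\ge2$ and $n'=\lfloor n/2\rfloor\ge n/3$.

\pfstep{Step 1: Discard exceptional copies.}
Let
\[
\mathcal S=\bigl\{(v,a):f_{n,K}(v,a)>x,\ \ f_{n',\ell}(v,a)\le5(3/2)^\ell x\text{ for all }\ell\ge0\bigr\},
\]
and put $m=\PP((V_0,U_0)\in\mathcal S)$. The induction hypothesis and the identity $\sum_{\ell\ge0}(1+\ell)(4/9)^\ell=81/25$ give
\begin{equation}\label{eq:discard}
\PP\bigl(f_{n,K}(V_0,U_0)>x\bigr)\le m+\sum_{\ell\ge0}\frac{400(1+\ell)}{25\,n'(9/4)^\ell x^2}\le m+\frac{200}{nx^2}.
\end{equation}
Define state labels by $U'_j=U_j$ if $(V_j,U_j)\in\mathcal S$, and $U'_j=-\infty$ otherwise.

\pfstep{Step 2: Compare the remaining copies with the edge labels.}
Throughout this step, condition on $(V_0,U_0)=(v,a)\in\mathcal S$. The process
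\[
M_j=(3/2)^{\#\{1\le i\le j:\,U'_i\ge a\}}\;2^{-\#\{1\le i\le j:\,\sigma_i\ge a\}}
\]
is a supermartingale with $M_0=1$. Indeed, by \eqref{eq:tangent}, each factor has conditional mean $(1+q'/2)(1-q/2)\le1$, where $q'\le q$ are the conditional probabilities of $U'_j\ge a$ and $\sigma_j\ge a$.

Let $\zeta_\ell$ be the $(3\ell+13)$th index $j\ge1$ with $U'_j\ge a$, and define
\[
A_\ell=\{\zeta_\ell\le n',\ \#\{1\le j<\zeta_\ell:\sigma_j\ge a\}\le\ell\}.
\]
On $A_\ell$ we have $M_{\zeta_\ell-1}\ge(3/2)^{3\ell+12}2^{-\ell}$. The maximal inequality therefore gives $\PP(A_\ell)\le2^\ell(2/3)^{3\ell+12}$.

The event $A_\ell\cap\{\zeta_\ell=j\}$ is determined by $\mathcal F_{j-1}$ and $U_j$. Given these, and on this event, the probability that at most $\ell$ of $\sigma_j,\dots,\sigma_{j+n'-1}$ are at least $a$ equals
\[
f_{n',\ell}(V_j,a)\le f_{n',\ell}(V_j,U_j)\le5(3/2)^\ell x.
\]
Here we used $U_j\ge a$ and $(V_j,U_j)\in\mathcal S$.

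Let $E=\{\#\{0\le j<n:\sigma_j\ge a\}\le K_0\}$. We split according to the value $\ell$ of $K_0$, and note that $j+n'-1<n$ whenever $j\le n'$. This gives
\begin{align*}
\PP\bigl(E,\ \#\{1\le j\le n':U'_j\ge a\}>3K_0+12\bigr)
&\le\sum_{\ell\ge0}2^\ell(2/3)^{3\ell+12}\cdot5(3/2)^\ell x\\
&=45\,(2/3)^{12}x<x/2 .
\end{align*}
Since $\PP(E)=f_{n,K}(v,a)>x$, we conclude that $\#\{1\le j\le n':U'_j\ge a\}\le3K_0+12$ with conditional probability at least $x/2$.

\pfstep{Step 3: Apply the reflection bound.}
Lemma~\ref{lem:A}, with labels $U'$, budget $3K+12$ and length $n'$, gives
\[
\Bigl(\frac{mx}2\Bigr)^2\le m\,\frac{25+6\kappa_n(K)}{n'+1}.
\]
As $n'+1\ge n/2$, it follows that $m\le200(1+\kappa_n(K))/(nx^2)$. Together with \eqref{eq:discard}, this proves \eqref{eq:ind}.
\end{proof}

\begin{lemma}\label{lem:C}
Let $\rho=\PP(\sigma_0>-\infty)$ and $c_1=1280\sqrt{18}$. For any budget and any $n\ge1$,
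\[
\PP\bigl(\sigma_0>-\infty,\ \#\{1\le j\le n:\sigma_j\ge\sigma_0\}\le K_0\bigr)\le c_1\sqrt{\frac{\rho\,(1+\kappa_{2n}(K))}n}.
\]
\end{lemma}

\begin{proof}
Let $E_0$ be the event in the statement, $E_j$ its shift by $j$, and $g(\xi_0)=\PP(E_0\mid\xi_0)$. By the Markov property, $\PP(E_j\mid\mathcal F_j)=g(\xi_j)$. Fix $x\in(0,1)$ and put $m=\PP(g(\xi_0)>x)$. By \eqref{eq:weak}, it suffices to prove
\begin{equation}\label{eq:weakC}
m\le\frac{640^2\cdot18\,(1+\kappa_{2n}(K))}{nx^2}.
\end{equation}
We may assume that $m\ge2/n$. Define edge labels by $\tilde\sigma_j=\sigma_j$ if $g(\xi_j)>x$, and $\tilde\sigma_j=-\infty$ otherwise. Let the $U_j$ be copies of $\tilde\sigma$. The event $A=\{U_0>-\infty\}$ has probability $m$. Define
\[
\tau=\min\{j\ge1:U_j>-\infty\},\qquad J=\min\{j\ge1:-\infty<\tilde\sigma_j\le U_0\}.
\]

\pfstep{Step 1: The next copy is often no larger than $U_0$.}
The events $\{U_i>-\infty,\ U_{i+1}=\dots=U_{i+n}=-\infty\}$, $0\le i\le n$, are disjoint and equally likely. Hence $\PP(A,\tau>n)\le1/(n+1)\le m/2$. For each $j$, the vector $(U_0,\dots,U_j)$ has the same law as its reversal, and the event $A\cap\{\tau=j\}$ is invariant under this reversal. Therefore
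\begin{equation}\label{eq:next}
\PP(A,\ \tau\le n,\ U_\tau\le U_0)\ge m/4 .
\end{equation}

\pfstep{Step 2: Pass from the next copy to an edge label.}
Let $D=A\cap\{J\le\tau\wedge n\}$. Since $A\cap\{J\wedge\tau\ge j\}\in\mathcal F_{j-1}$, property \eqref{eq:tangent} gives
\begin{align*}
\PP(A,\ \tau\le J\wedge n,\ U_\tau\le U_0)
&=\sum_{j=1}^n\PP(A,\ J\wedge\tau\ge j,\ -\infty<U_j\le U_0)\\
&=\sum_{j=1}^n\PP(A,\ J\wedge\tau\ge j,\ -\infty<\tilde\sigma_j\le U_0)=\PP(D).
\end{align*}
The rest of the event in \eqref{eq:next} has $J<\tau\le n$, so it lies in $D$. Thus $\PP(D)\ge m/8$. In the same way,
\[
\EE\bigl[\one_A\,\#\{1\le j\le\tau\wedge n:\tilde\sigma_j>-\infty\}\bigr]=\sum_{j=1}^n\PP(A,\ \tau\ge j,\ U_j>-\infty)\le m .
\]
By Markov's inequality, the event $D'=D\cap\{\#\{1\le j\le J:\tilde\sigma_j>-\infty\}\le16\}$ has probability at least $m/16$.

\pfstep{Step 3: Apply Lemma~\ref{lem:B}.}
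We have $D'\cap\{J=j\}\in\mathcal F_j$, and $g(\xi_j)>x$ on this event. Hence $\PP(D'\cap E_J)\ge xm/16$. On $D'\cap E_J$ we have $\sigma_J\le U_0$, and so
\[
\#\{0\le j<n:\tilde\sigma_j\ge U_0\}\le1+16+K_J\le K_0^*:=17+\max_{0\le j\le n}K_j .
\]
The budget $K^*$ satisfies $\kappa_n(K^*)\le17+\kappa_{2n}(K)$. Lemma~\ref{lem:B} for the labels $\tilde\sigma$ now yields
\[
\frac{xm}{16}\le40\sqrt{\frac{m\,(18+\kappa_{2n}(K))}n},
\]
which implies \eqref{eq:weakC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=\rho_B$ and $\bar g=\EE G_B(X_0)=\rho\Gamma_B$, which we may assume is finite. Let $M_t=\{X_t\in B,\ Y_t\notin C_t(\beta)\}$. Set $S_t^B=S_t$ if $X_t\in B$, and $S_t^B=-\infty$ otherwise. By \eqref{eq:miss}, on $M_t$ we have $S_t^B>-\infty$ and
\begin{equation}\label{eq:count}
\#\{i\in\mathcal I_t:S_i^B\ge S_t^B\}\le\beta\sum_{i\in\mathcal I_t}G_B(X_i).
\end{equation}
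This also holds if all the weights vanish, because then no $X_i$ in the window lies in $B$.

\pfstep{Case $p=0$.}
Apply Lemma~\ref{lem:A} with $n=R$, $V_j=W_{-j}$, $U_j=S^B_{-j}$ and $K_0=\lfloor\beta\sum_{i=1}^RG_B(X_{-i})\rfloor$. Since $\kappa_R(K)\le2R\beta\bar g$, we get $\PP(M_0)^2\le\rho\,(4\beta\bar g+1/(R+1))$. Dividing by $\rho^2$ proves the claim.

\pfstep{Case $p\ge1$.}
The bound is trivial if $R<6p$. Otherwise let $n=\lfloor(R-p)/(2p)\rfloor\ge R/(4p)$. Draw $\omega_0,\omega_1,\dots$ independently and uniformly from $\{0,\dots,p\}$, and set
\[
V_j=W_{-2pj},\qquad\xi_j=(W_{-2p(j+1)},\dots,W_{-2pj},\omega_j),\qquad t_j=-2pj-\omega_j,\qquad\sigma_j=S^B_{t_j}.
\]
The chain $V$ is reversible, and the $\xi_j$ are marks by the Markov property. Since $[t_j-p,t_j]\subseteq[-2p(j+1),-2pj]$, the $\sigma_j$ are edge labels. Define a budget by
\[
K_0=\Bigl\lfloor\frac{2\beta}{p+1}\sum_{i=-R-p}^{-1}G_B(X_i)\Bigr\rfloor .
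\]
The variables $K_0,\dots,K_{2n}$ involve at most $R+p+4pn\le3R$ covariates. Hence $\kappa_{2n}(K)\le6R\beta\bar g/(p+1)$.

Condition on $W$ and $\omega_0$, and suppose that $M_{t_0}$ occurs. The times $t_1,\dots,t_n$ are distinct and lie in $\mathcal I_{t_0}\subseteq[-R-p,-1]$. Each time in that window is selected with probability at most $1/(p+1)$. By \eqref{eq:count} and Markov's inequality, $\#\{1\le j\le n:\sigma_j\ge\sigma_0\}\le K_0$ with conditional probability at least $1/2$. Stationarity and Lemma~\ref{lem:C} give
\[
\PP(M_0)=\PP(M_{t_0})\le2c_1\sqrt{\rho\Bigl(\frac{4p}R+24\beta\bar g\Bigr)}.
\]
Divide by $\rho$, and note that $2c_1\sqrt{24}<6\cdot10^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

\begin{proof}
Let $L=T+n+1$, and regard $P$ as a law on $(W_0,\dots,W_L)$. By stationarity, we may use
\[
\Phi=\frac1n\sum_{u=1}^TF(W_u,\dots,W_{u+n})
\]
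as the exponent. This family of windows is invariant under $t\mapsto L-t$. Let $dQ/dP=e^\Phi/\EE_Pe^\Phi$, so that
\begin{equation}\label{eq:tilt}
\ln\EE_Pe^\Phi=\EE_Q\Phi-\KL(Q\|P).
\end{equation}
All densities below are bounded above and away from zero. Write $Q_t$ for the law of $W_t$ under $Q$, and $\Psi=\sup_{P'\in\mathcal P}\EE_{P'}e^{F_0}$.

\pfstep{Step 1: Fit a reversible chain to $Q$.}
Let $c(dx,dy)=\pi(dx)P(x,dy)$ be the law of one transition under $P$. It is symmetric. Let $q_t$ be the density of $(W_{t-1},W_t)$ under $Q$ with respect to $c$, and define
\[
\bar q(x,y)=\frac1{2L}\sum_{t=1}^L\bigl(q_t(x,y)+q_t(y,x)\bigr),\qquad r(x)=\int\bar q(x,y)P(x,dy).
\]
The kernel $P'(x,dy)=\bar q(x,y)P(x,dy)/r(x)$ is reversible with respect to
\begin{equation}\label{eq:piprime}
\pi'=r\pi=\frac1{2L}\sum_{t=1}^L(Q_{t-1}+Q_t)\ge\frac1L\sum_{u=1}^{L-1}Q_u .
\end{equation}
We also write $P'$ for the corresponding stationary law.

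For a stationary law $M$ with one-time marginal $M_0$, put
\[
D^\to(M)=\KL(Q\|M)-\KL(Q_0\|M_0),\qquad D^\leftarrow(M)=\KL(Q\|M)-\KL(Q_L\|M_0).
\]
Since $dP'/dP=r(W_0)\prod_{t=1}^L\bar q(W_{t-1},W_t)/r(W_{t-1})$, we have
\begin{align*}
D^\to(P)-D^\to(P')&=\sum_{t=1}^L\EE_Q\ln\frac{\bar q(W_{t-1},W_t)}{r(W_{t-1})},\\
D^\leftarrow(P)-D^\leftarrow(P')&=\sum_{t=1}^L\EE_Q\ln\frac{\bar q(W_t,W_{t-1})}{r(W_t)}.
\end{align*}
The sum of these two expressions is $2L\int\KL(P'(x,\cdot)\|P(x,\cdot))\,\pi'(dx)\ge0$. Hence $D^\to(P')+D^\leftarrow(P')\le2\KL(Q\|P)$.

Reversing time in both $Q$ and $F$ exchanges $D^\to$ and $D^\leftarrow$. It leaves $P$, $P'$, $\Psi$ and the value of \eqref{eq:tilt} unchanged. We may therefore assume that
\begin{equation}\label{eq:proj}
D^\to(P')\le\KL(Q\|P).
\end{equation}

\pfstep{Step 2: Distribute the entropy over windows.}
By the chain rule, $D^\to(P')=\sum_{t=1}^Ld_t$, where
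\[
d_t=\EE_Q\KL\bigl(Q(W_t\in\cdot\mid W_0,\dots,W_{t-1})\,\big\|\,P'(W_{t-1},\cdot)\bigr)\ge0.
\]
Let $\psi(x)=\EE_{P'}[e^{F(W_0,\dots,W_n)}\mid W_0=x]$. Apply the Gibbs variational inequality conditionally on $(W_0,\dots,W_u)$, and then the chain rule. This gives
\[
\EE_QF(W_u,\dots,W_{u+n})\le\sum_{t=u+1}^{u+n}d_t+\EE_Q\ln\psi(W_u).
\]
Now sum over $u=1,\dots,T$. Each $d_t$ appears at most $n$ times. By Jensen's inequality and \eqref{eq:piprime},
\[
\sum_{u=1}^T\EE_Q\ln\psi(W_u)\le T\ln\Bigl(\frac LT\int\psi\,d\pi'\Bigr)\le T\ln\Psi+n+1 .
\]
With \eqref{eq:proj}, we obtain $n\EE_Q\Phi\le n\KL(Q\|P)+T\ln\Psi+n+1$. By \eqref{eq:tilt}, $\ln\EE_Pe^\Phi\le(T/n)\ln\Psi+2$, which is the first claim.

For the second claim, apply the first to $\theta F$ with $\theta>0$, for which $\Psi\le1+\mu(e^\theta-1)$. Then use Markov's inequality and optimize over $\theta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:olcp} and~\ref{thm:lazy}}\label{app:online}

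Put $n=R+p$. The statistics $F_t$ below are fixed functions of $(W_{t-n},\dots,W_t)$. Theorem~\ref{thm:main} applies under every $P'\in\mathcal P$, with the same map $\varphi$. If $\EE_{P'}e^{F_0}\le e^b$ for all $P'\in\mathcal P$, then Theorem~\ref{thm:conc} gives, for every interval $I$ and every $\delta'>0$,
\begin{equation}\label{eq:interval}
\PP\Bigl(\sum_{t\in I}F_t>b|I|+n\ln(e^2/\delta')\Bigr)\le\delta'.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:olcp}]
Let $m_t=\one\{Y_t\notin C_t(\beta_0)\}$. Under any $P'\in\mathcal P$, Theorem~\ref{thm:main}, Cauchy--Schwarz and \eqref{eq:cover} give
\[
\EE m_t\le c_0\sum_{k=1}^N\sqrt{\rho_{B_k}\Bigl(\beta_0\EE G_{B_k}(X_t)+\frac{p+1}R\Bigr)}\le c_0\sqrt{\beta_0\Gamma+\frac{N(p+1)}R}\le\frac\alpha2 .
\]
Thus $F_t=m_t-\alpha$ satisfies $\EE e^{F_t}\le e^{-\alpha}(1+(e-1)\alpha/2)\le1$. Let $\Delta'=n\ln(e^2T^2/\delta)$. By \eqref{eq:interval} and a union bound, with probability at least $1-\delta$ we have $\sum_{t\in I}F_t\le\Delta'$ for every interval $I\subseteq[1,T]$.

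On this event, suppose that $t\le T$ is the first time with $z_t<\beta_0/2$. Let $u\le t$ be the last time with $\alpha_u\ge\beta_0$. For $u\le i<t$ we have $z_i\ge\beta_0/2$ and $\alpha_{i+1}<\beta_0<1$, so $\alpha_{i+1}=z_i$. For $u<i\le t$ we have $\alpha_i<\beta_0$, so $\err_i\le m_i$. Therefore
\[
z_t=\alpha_u+\gamma\sum_{i=u}^t(\alpha-\err_i)\ge\beta_0-\gamma(1+\Delta')\ge\beta_0/2,
\]
which is a contradiction. Hence $z_t\ge\beta_0/2$ and $L_t=0$ for all $t\le T$, and \eqref{eq:boundary} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
Let $\rec_t=\one\{S_t>\max_{i\in\mathcal I_t}S_i\}$.

\pfstep{Step 1: Reduce to records.}
Fix a cell $B$, and let $a_t$ be the value of $a_B$ before round $t$. The sum that we must bound equals $(a_1-a_{T+1})/\gamma$. At a visit to $B$ with $a_t\ge1$, the output is empty. Hence $a_t\le1+\gamma$ at all times, and the sum is at least $-1/\gamma-1$.

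At a visit with $a_t<0$, the threshold is the window maximum, because all weights are positive. So $\err_t=\rec_t$ at such a visit, however the weights were chosen. Considering the last visit with $a_t\ge0$ gives
\[
\sum_{t=1}^T\one\{X_t\in B\}(\err_t-\alpha)\le\frac1\gamma+1+\max_{1\le u\le T}\sum_{t=u+1}^T\one\{X_t\in B\}(\rec_t-\alpha).
\]

\pfstep{Step 2: Bound the records.}
For (a), let $F_t=\one\{X_t\in B\}(\rec_t-\alpha)$ and $\varepsilon=(p+1)/R$. Fix $P'\in\mathcal P$ and put $\rho=P'(X_0\in B)$. Theorem~\ref{thm:main} with $H\equiv1$ and $\beta=0$ gives $P'(X_0\in B,\ \rec_0=1)\le c_0\sqrt{\rho\varepsilon}$. Hence
\[
\EE_{P'}e^{F_0}\le1-(1-e^{-\alpha})\rho+(e-1)c_0\sqrt{\rho\varepsilon}
\le1-\frac{\alpha\rho}2+2c_0\sqrt{\rho\varepsilon}\le1+\frac{2c_0^2\varepsilon}\alpha .
\]
Apply \eqref{eq:interval} with $b=2c_0^2\varepsilon/\alpha$ and $\delta'=\delta/T$ to the intervals ending at $T$.

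For (b), let $\theta=\ln(\alpha/\mu_R)$ and $F_t=\theta(\rec_t-\alpha)$. Theorem~\ref{thm:main} gives $\EE_{P'}\rec_0\le\mu_R$. Since $\theta\alpha\ge\alpha-\mu_R$,
\[
\EE_{P'}e^{F_0}\le e^{-\theta\alpha}(1+\alpha-\mu_R)\le1.
\]
Apply \eqref{eq:interval} with $b=0$ and $\delta'=\delta/T$, and divide by $\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the theorem of Sparre Andersen \cite[Chapter XII]{feller}. For a random walk with i.i.d.\ symmetric continuous steps, exactly $j$ of the first $N$ partial sums are positive with probability $u_ju_{N-j}$, where $u_j=\binom{2j}j4^{-j}$. The sequence $u_j$ is decreasing, and $u_j\ge1/(2\sqrt j)$ for $j\ge1$. It follows that, for $0\le k\le N$,
\begin{equation}\label{eq:arcsine}
\sum_{j=0}^ku_ju_{N-j}\ge(k+1)u_ku_N\ge\frac14\sqrt{\frac{k+1}{N+1}} .
\end{equation}

\begin{proof}
Let $\mathcal X=\{0,1\}$ and $B=\{1\}$. Set $H(x,x)=1$ and $H(0,1)=H(1,0)=\eta$, where $\eta\in[0,1]$ solves $\Gamma=1-\eta+\eta/\rho$.

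\pfstep{Step 1: Construction.}
Fix $\lambda\in(0,1]$ and $L>0$. The state is $W_t=(X_t,Z_t)\in\{0,1\}\times[0,L)$. At each step it stays unchanged with probability $1-\lambda$. Otherwise it is \emph{refreshed}: we draw $X'\sim\mathrm{Bernoulli}(\rho)$, and add to $Z$, modulo $L$, a centered Gaussian of variance $X+X'$. This chain is reversible with respect to $\mathrm{Bernoulli}(\rho)\times\mathrm{Uniform}[0,L)$.

Let $A_t$ be the largest $a\le p$ such that $W_{t-a}=\dots=W_t$. For $\epsilon\ge0$, set
\[
Y_t=S_t=\begin{cases}Z_t+\epsilon A_t,&X_t=1,\\-1,&X_t=0.\end{cases}
\]
Then Assumption~A holds, $\rho_B=\rho$ and $\Gamma_B=\Gamma$.

A \emph{run} is a period between consecutive refreshes on which $X=1$. Given the refresh times and the covariates, the increments of $Z$ between consecutive runs are independent $N(0,2)$ variables modulo $L$. The probability of wrapping around within a window tends to zero as $L\to\infty$. Steps 2 and 3 are computed in this limit, conditionally on $X_t=1$.

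\pfstep{Step 2: The level term.}
Take $\lambda=1$ and $\epsilon=0$. Let $N$ be the number of $i\in\mathcal I_t$ with $X_i=1$, and let $k=\lfloor\beta(N+\eta(R-N))\rfloor$. A miss occurs when at most $k$ of these $N$ scores are at least $S_t$. It is certain if $k\ge N$.

With probability at least $1/2$ we have $N\le2\rho R$. If in addition $k<N$, then
\[
\frac{k+1}{N+1}\ge\frac\beta2\Bigl(1-\eta+\frac{\eta R}N\Bigr)\ge\frac{\beta\Gamma}4 .
\]
By \eqref{eq:arcsine}, the miscoverage is at least $\frac1{16}\min\{1,\sqrt{\beta\Gamma}\}$.

\pfstep{Step 3: The memory term.}
Take $\lambda=1/(p+1)$ and let $\epsilon\downarrow0$. With probability $1-(1-\lambda)^{p+1}\ge1-1/e$, the current run began at one of the times $t-p,\dots,t$. In that case $S_t$ is strictly larger than all earlier scores in this run.

Let $J$ be the number of earlier runs that meet $\mathcal I_t$. It equals the number of $i\in\mathcal I_t$ with $X_i=1$ and a refresh at time $i+1$, so $\EE J=R\rho\lambda$. Thus $J\le4R\rho\lambda$ with probability at least $3/4$. Given the refresh times and the covariates, all $J$ runs lie below the current one with probability $u_J$. Consequently, $S_t$ is a strict record of the window with limiting probability at least
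\begin{equation}\label{eq:record}
\Bigl(\frac34-\frac1e\Bigr)\cdot\frac14\min\bigl\{1,(R\rho\lambda)^{-1/2}\bigr\}>\frac1{11}\min\Bigl\{1,\sqrt{\frac{p+1}{R\rho}}\Bigr\}.
\end{equation}
A strict record is missed at every level $\beta$.

Take the better of the examples in Steps 2 and 3. Since $16\sqrt2<23$, part (a) holds for $L$ sufficiently large and $\epsilon$ sufficiently small.

\pfstep{Step 4: Arbitrary rules.}
Take $\rho=1$ in Step 3. Fix $L$ and $\epsilon>0$ so that the record probability exceeds the right-hand side of \eqref{eq:record}. The scores are bounded, so we may round them to a finite grid while preserving this strict inequality.

Let $\delta>0$. We relabel the grid points, in increasing order, by numbers $y_1<y_2<\cdots$. Given $y_1,\dots,y_j$, there are finitely many inputs in $\{y_1,\dots,y_j\}^R$. We can therefore choose $y_{j+1}>y_j$ so that, for each of these inputs, the rule has $\sup C<y_{j+1}$ with probability at least $1-\delta$. The relabeled stream still satisfies Assumption~A, and the rule misses each strict record with probability at least $1-\delta$. Taking $\delta=1/12$ proves (b).
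\end{proof}

\end{document}
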